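# Sampling from Polytopes and Log-Concave Regression Posteriors in Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of arithmetic operations needed to sample from an explicitly given log-concave distribution without a warm start. For a polytope with $n$ facets in dimension $d$, we show that a point within total variation distance $\epsilon$ of uniform can be drawn in $\tilde O(\min\{n^{\omega},\,nd^{\omega-1}+\sqrt n\,d^2\})$ operations, where $\omega=2.372$. The dependence on $1/\epsilon$ and on the aspect ratio of the polytope is polylogarithmic. For $n=O(d)$ this is the best known running time of linear programming. For $n\ge d^{1.26}$ it is the standard cost of a single step of the Dikin walk. The same bound holds for Bayesian logistic regression, with polylogarithmic dependence on the condition number. The proof has two parts. A finite form of Parisi–Sourlas dimensional reduction writes a sample as the projection of a Gaussian matrix onto a set with infinitely many constraints. These constraints group into blocks of polylogarithmic dimension, and we compute the projection with an interior point method that needs only a membership test for each block.

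## 1 Introduction

Many tasks in Bayesian statistics and convex geometry require a random point from a log-concave distribution. Each such task has an optimization counterpart. A posterior draw corresponds to a penalized likelihood fit, and a random point of a polytope corresponds to a linear program. The known sampling algorithms are usually much slower than their counterparts.

Wu, Schmidler and Chen (2022) ask where the computational gap between the two problems lies. They settle the case of the Metropolis-adjusted Langevin algorithm (MALA), whose minimax mixing time from a warm start is $\tilde\Theta(\kappa\sqrt d)$ for condition number $\kappa$. Much more is now known in the gradient oracle model. There are faster samplers (Chen et al., 2026). At $\kappa=2$ and constant accuracy, the query complexity is $d^{o(1)}$ (OpenAI, 2026) but not polylogarithmic (Zhou and Suzuki, 2026).

However, the motivating targets, such as logistic regression, are given by explicit formulas. Optimization exploits this. Interior point methods solve linear programs and fit regression models in the time currently needed to multiply two matrices, with only logarithmic dependence on the conditioning. In this paper we show that the corresponding sampling problems can be solved in the same time.

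### 1.1 Related work

**Sampling from polytopes.** One line of work runs a Markov chain in the geometry of a barrier. It includes the Dikin walk and its weighted variants (Kannan and Narayanan, 2012; Chen et al., 2018; Kook, 2026) and Riemannian Hamiltonian Monte Carlo (Lee and Vempala, 2018; Gatmiry et al., 2024). Gu et al. (2026) recently built a sampler from functional stochastic localization with the logarithmic barrier. A second line first rounds the body and then runs a Euclidean chain (Jia et al., 2026; Liu et al., 2026). In both lines the cost is a mixing time multiplied by the cost of a step. With membership queries alone, nearly $d^2$ queries are necessary for general convex bodies (Vempala, 2026).

**Sampling by perturbed optimization.** A Gaussian can be sampled by solving a randomly perturbed least squares problem (Papandreou and Yuille, 2010). For other targets this recipe normally requires a correction (Bardsley et al., 2014). Parisi and Sourlas (1979) found that no correction is needed if the unknown is promoted to a field over the plane. Rigorous versions are due to Klein, Landau and Perez (1984) and Albeverio, De Vecchi and Gubinelli (2020); see also Brydges and Imbrie (2003). Section 3.1 rests on their principle. We prove the finite-dimensional version that we need, with hard constraints and an explicit error bound.

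**Interior point methods.** Cohen, Lee and Song (2019) and van den Brand (2020) solve linear programs in the current matrix multiplication time. Lee, Song and Zhang (2019) extend this to blocks of constant dimension with given barriers. We borrow the exponential potential and the dyadic update schedule of this literature (see Lee and Vempala, 2021). We also borrow the use of sketches to find blocks that have moved (van den Brand et al., 2020; Dong, Lee and Ye, 2021). Blocks given by oracles appear in Dong et al. (2022), who count oracle calls. The link between the entropic barrier and sampling is developed by Abernethy and Hazan (2016) and Badenbroek and de Klerk (2022).

### 1.2 Our contribution

Our main result is a sampler for polytopes that runs in matrix multiplication time from any given interior point; see Table 1. It needs no warm start, no rounding of the polytope and no isoperimetric inequality for the target. We are not aware of a published sampler with this running time, even from a warm start.

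| | Initialization | Operations | Case $n=O(d)$ |
|---|---|---|---|
| Kannan and Narayanan (2012) | warm | $nd\cdot nd^{\omega-1}$ | $d^{4.38}$ |
| Lee and Vempala (2018) | warm | $nd^{2/3}\cdot nd^{\omega-1}$ | $d^{4.04}$ |
| Gatmiry et al. (2024) | warm | $n^{1/3}d^{4/3}\cdot nd^{\omega-1}$ | $d^{4.04}$ |
| Jia et al. (2026) | after rounding | $nd^{2.26}$ | $d^{3.26}$ |
| this work | interior point | $\min\{n^\omega,\ nd^{\omega-1}+\sqrt n\,d^2\}$ | $d^{2.38}$ |

*Table 1. Representative bounds on the cost of one sample from a polytope with $n$ facets in $\mathbb R^d$, up to logarithmic factors. The fourth row is quoted from Kook (2026).*

The result covers every target built from small convex semialgebraic constraints. In particular it covers logistic, hinge, Huber and quantile regression with a Gaussian prior.

The main obstacle is that the program obtained from dimensional reduction is not a linear program. Each facet turns into the requirement that a bivariate trigonometric polynomial be nonnegative. A grid fine enough to enforce this would multiply $n$ by a polynomial factor. We instead keep the constraint exact, test it by real algebraic geometry, and estimate a barrier for it by Monte Carlo. We show that estimates of inverse polylogarithmic accuracy suffice, and that only $\tilde O(n)$ of them are needed.

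**Organization:** Section 2 sets up the problem and states the results that we cite. Section 3 presents the main theorem and its two components. Section 4 contains the proofs, and Section 5 discusses limitations.

**Notations:** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|v\|_S=(v^\top Sv)^{1/2}$. The ball of radius $r$ at the origin is $\mathbb B(r)$, and $W_1$ is the 1-Wasserstein distance. The letter $C$ denotes a universal constant that may change between occurrences. The notation $\tilde O(\cdot)$ hides a polynomial in $\log M$ and in the block size ($s$ or $\nu$), which are defined below.

## 2 Background and problem set-up

### 2.1 Structured log-concave targets

Let $x=(x_0,x_1,\dots,x_n)\in\mathbb R^D$. The variable $x_0\in\mathbb R^d$ is shared. Each $x_i$ with $i\geq1$ is private to one constraint and may be absent. The target is
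$$\mu(dx)\propto e^{-\langle c,x\rangle}\mathbf 1_K(x)\,dx,\qquad K=\{x:(A_ix_0,x_i)\in K_i\ \text{ for } i=1,\dots,n\}.\tag{1}$$
We assume the following.

- **(A1)** $n\ge d$, and $\|A_i\|\le1$ for all $i$.
- **(A2)** Each $K_i$ is a closed convex set in dimension at most $s$. It is given by a Boolean formula of length at most $s$ in polynomial inequalities, each of degree at most $s$ and with at most $s$ monomials.
- **(A3)** We are given $r,R>0$ with $\mathbb B(r)\subseteq K_i$ for all $i$ and $K\subseteq\mathbb B(R)$.

A polytope with $\mathbb B(r)\subseteq K\subseteq \mathbb B(R)$ satisfies these assumptions with $s=O(1)$. Here $A_i$ is a unit normal, $K_i$ is a half-line, and there are no private variables.

### 2.2 Model of computation

We count operations on real numbers. Arithmetic, comparisons, elementary functions and scalar Gaussian or uniform draws have unit cost.

**Matrix multiplication.** Fix any $\omega\in(2.35,2.5]$ strictly larger than the matrix multiplication exponent. The value $2.372$ is admissible (Alman et al., 2025). The exponent of an $n\times n^b$ by $n^b\times n$ product is convex in $b$ (Lotti and Romani, 1983) and equals $2$ at $b=0.3$ (Le Gall, 2012). Hence an $n\times q$ by $q\times n$ product costs
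$$O(n^{\omega-1/2}q^{1/2})\qquad\text{for } n^{0.3}\le q\le n.\tag{2}$$

**Semialgebraic feasibility.** Consider a Boolean formula in polynomial inequalities with a fixed number of real variables. Its satisfiability can be decided in a number of operations polynomial in its length and in the degrees (Renegar, 1992).

### 2.3 The entropic barrier

Let $\mathcal K$ be a convex body of dimension at most $\nu$, and let $\Lambda(y)=\log\int_{\mathcal K}e^{\langle y,u\rangle}du$. Then $m(y)=\nabla\Lambda(y)$ and $\Sigma(y)=\nabla^2\Lambda(y)$ are the mean and covariance of the density proportional to $e^{\langle y,u\rangle}$ on $\mathcal K$. Write $\|\cdot\|_y=\|\cdot\|_{\Sigma(y)}$ and $\|\cdot\|_y^*=\|\cdot\|_{\Sigma(y)^{-1}}$.

The function $\Lambda$ is self-concordant, and its convex conjugate is a $\nu$-self-concordant barrier for $\mathcal K$ (Bubeck and Eldan, 2015; Chewi, 2023). We use four standard consequences (Nesterov, 2004, Chapter 4).

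- **(B1)** If $\delta=\|y'-y\|_y\le1/2$, then $(1-\delta)^2\Sigma(y)\preceq\Sigma(y')\preceq(1-\delta)^{-2}\Sigma(y)$ and $\|m(y')-m(y)-\Sigma(y)(y'-y)\|^*_y\le2\delta^2$.
- **(B2)** $\|y\|_y\le\sqrt\nu$.
- **(B3)** If $\|u-m(y)\|_y^*<1$, then $u\in\mathcal K$.
- **(B4)** $\langle y,u-m(y)\rangle\le\nu$ for all $u\in\mathcal K$.

The next fact follows by taking empirical moments of the output of a polynomial-time log-concave sampler (Lovász and Vempala, 2006).

- **(B5)** Suppose $\mathbb B(1/M)\subseteq\mathcal K\subseteq\mathbb B(M)$ and $|y|\le M^{O(1)}$. Then $\mathrm{poly}(\nu,1/\eta,\log M)$ membership queries and operations produce $\bar m$ and $\bar\Sigma$ with $\|\bar m-m(y)\|_y^*\le\eta$ and $e^{-\eta}\Sigma(y)\preceq\bar\Sigma\preceq e^{\eta}\Sigma(y)$. The failure probability can be made any fixed negative power of $M$.

## 3 Main results

**Theorem 1.** *Let $\mu$ be as in (1), satisfying (A1)–(A3). Let $\epsilon\in(0,1/2]$ and $M=\max\{n,s,R/r,R|c|,1/\epsilon\}$. There is an algorithm that outputs a point of $K$ whose law is within total variation distance $\epsilon$ of $\mu$, using*
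$$\min\{n^\omega,\ nd^{\omega-1}+\sqrt n\,d^2\}\cdot\mathrm{poly}(s,\log M)\tag{3}$$
*operations.*

See Section 4.7 for the proof. For $n\ge d^{6-2\omega}$, the bound is $\tilde O(nd^{\omega-1})$.

There is a well-known reduction in the other direction (Kalai and Vempala, 2006). By (B4) and Markov's inequality, a sample from (1) with $c$ replaced by $4Dc/\delta$ minimizes $\langle c,x\rangle$ over $K$ to within $\delta$ with probability at least $3/4$. So for $n=O(d)$, the exponent in Theorem 1 cannot be lowered without a faster algorithm for linear programming.

**Corollary 2.** *Let $n\ge d$ and*
$$\mu(dx)\propto\exp\Big(-\frac m2|x|^2-\sum_{i=1}^n\psi_i(\langle a_i,x\rangle)\Big)dx\quad\text{on }\mathbb R^d .$$
*Suppose each $\psi_i$ is either the logistic loss $\log(1+e^{-u})$, or a convex 1-Lipschitz piecewise polynomial with at most $s$ pieces of degree at most $s$. Then $\mu$ can be sampled to total variation error $\epsilon\le1/2$ at cost (3), with $M=\max\{n,s,1/\epsilon,\max_i|a_i|/\sqrt m\}$.*

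See Section 4.8 for the proof. For logistic regression, the guarantee for MALA is $\tilde O(\kappa\sqrt d)$ steps of cost $nd$ each. Corollary 2 depends on $\kappa$ only polylogarithmically.

### 3.1 Sampling as a projection

Fix an integer $\tau\ge1$ and let $\mathbb T=\mathbb R^2/\tau\mathbb Z^2$. Let $N=(2\tau^2+1)^2$. Define $\varphi:\mathbb T\to\mathbb R^N$ by
$$\varphi_j(z)=\frac1\tau e^{-\pi|j|^2/(2\tau^2)}\Big(\cos\frac{2\pi\langle j,z\rangle}\tau+\sin\frac{2\pi\langle j,z\rangle}\tau\Big),\qquad j\in\{-\tau^2,\dots,\tau^2\}^2 .$$
A matrix $\Theta\in\mathbb R^{D\times N}$ describes a surface $z\mapsto\Theta\varphi(z)$ in $\mathbb R^D$. Throughout, $Z\in\mathbb R^{D\times N}$ has independent standard Gaussian entries.

**Theorem 3.** *There is a universal constant $C_0$ with the following property. Let $M\ge\max\{D,2\}$ and $|c|\le M$. Let $K\subset\mathbb R^D$ be a convex body with $\mathbb B(1/M)\subseteq K\subseteq\mathbb B(1)$. Take $\tau=\lceil(C_0\log M)^2\rceil$. Let $\Theta^*$ be the Euclidean projection of $Y=Z-c\int_{\mathbb T}\varphi(z)^\top dz$ onto*
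$$\{\Theta:\Theta\varphi(z)\in K\text{ for all }z\in\mathbb T\}.$$
*Then $W_1(\mathrm{Law}(\Theta^*\varphi(0)),\mu_K)\le1/M$, where $\mu_K\propto e^{-|x|^2/2-\langle c,x\rangle}\mathbf 1_K$.*

See Section 4.2 for the proof. The theorem follows by penalization from the next lemma, which is proved in Section 4.1.

**Lemma 4.** *Let $g:\mathbb R^D\to\mathbb R$ be convex with $L$-Lipschitz gradient, where $L\ge1$. Let $\tau\ge\log(4L)$ and $\mu_g\propto e^{-|x|^2/2-g(x)}$. Define*
$$\Theta_g=\arg\min_\Theta\ \frac12|\Theta-Z|^2+\int_{\mathbb T}g(\Theta\varphi(z))\,dz .$$
*Then*
$$W_1(\mathrm{Law}(\Theta_g\varphi(0)),\mu_g)\le CD(L\tau)^C\exp\Big(-\frac{\tau}{2\sqrt{\log(4L)}}\Big).$$

### 3.2 Projection in matrix multiplication time

For the set $K$ in (1), the $i$-th constraint involves at most $sN$ linear functions of $\Theta$. This leads to the following problem.

Let $\theta=(\theta_0,\theta_1,\dots,\theta_n)$, where $\theta_0\in\mathbb R^p$ and each other $\theta_i$ has dimension at most $\nu$. Let $B_i\theta=F_i\theta_0+E_i\theta_i$ be linear maps into spaces of dimension at most $\nu$, with $\|B_i\|\le1$. Let $B$ be the stacked map. We assume that every coordinate of $\theta$ is also a coordinate of $B\theta$.

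**Theorem 5.** *Let $\mathcal K_1,\dots,\mathcal K_n$ be convex bodies given by membership oracles, with $\mathbb B(1/M)\subseteq\mathcal K_i\subseteq\mathbb B(M)$. Suppose $M\ge\max\{n\nu,|\zeta|,2\}$. With probability at least $1-1/M$, the projection of $\zeta$ onto $\{\theta:B_i\theta\in\mathcal K_i\text{ for all }i\}$ can be computed to within distance $1/M$, using $\tilde O(n)$ membership queries and $\tilde O(\min\{n^\omega,np^{\omega-1}+\sqrt n\,p^2\})$ operations.*

See Section 4.6 for the proof. We now describe the method. Its parameters are
$$\gamma_0=10^{-4},\qquad\beta=\frac{\log(8n)}{\gamma_0},\qquad\eta=\frac{\gamma_0}\beta,\qquad h=\frac{\gamma_0\eta}{\sqrt{n\nu}} .$$
Let $m_i$ and $\Sigma_i$ be the functions of Section 2.3 for $\mathcal K_i$. A *state* is a triple $(\zeta,\lambda,t)$, with $\lambda=(\lambda_1,\dots,\lambda_n)$ and $t>0$. It determines
$$\theta=\zeta-B^\top\lambda,\qquad y_i=\lambda_i/t,\qquad\rho_i=m_i(y_i)-B_i\theta,\qquad\gamma_i=\|\rho_i\|^*_{y_i}.$$
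The state is *centered* if $\Phi:=\sum_{i=1}^n e^{\beta\gamma_i}\le e^{2\beta\gamma_0}$. In that case $\gamma_i\le2\gamma_0$ for all $i$.

The method stores approximations $\bar\Sigma_i,\bar\rho_i,\bar t$. We call them *accurate* if, for all $i$,
$$e^{-\eta}\Sigma_i(y_i)\preceq\bar\Sigma_i\preceq e^\eta\Sigma_i(y_i),\qquad\|\bar\rho_i-\rho_i\|_{y_i}^*\le\eta,\qquad|\log(\bar t/t)|\le\eta .$$
From the stored data we form
$$\bar\gamma_i=\|\bar\rho_i\|_{\bar\Sigma_i^{-1}},\qquad w_i=e^{\beta\bar\gamma_i}\mathbf 1\{\bar\gamma_i\ge\gamma_0\},\qquad v_i=w_i\bar\rho_i/\bar\gamma_i,\qquad W_i=\bar\Sigma_i/\bar t .$$
Let $W$ be block diagonal with blocks $W_i$, and let $\sigma=\eta/|w|$. We take $v_i=0$ if $w_i=0$, and $\sigma=0$ if $w=0$. A *step* solves
$$\Delta\theta+B^\top\Delta\lambda=0,\qquad W\Delta\lambda-B\Delta\theta=-\sigma v,\tag{4}$$
and sets $\lambda^+=\lambda+\Delta\lambda$ and $t^+=e^{\pm h}t$, with either sign. The system (4) has a unique solution because the symmetric part of its matrix is positive definite.

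An *epoch* is a run of $T$ steps, where $T$ is the power of two in $[\sqrt n,2\sqrt n)$. The analysis consists of three lemmas, proved in Sections 4.3–4.5.

**Lemma 6.** *In a centered state, $\theta$ is within distance $\sqrt{2n\nu t}$ of the projection of $\zeta$, and $|y_i|\le M(2n\nu+|\zeta|^2/t)$ for all $i$.*

**Lemma 7.** *A step with accurate data takes a centered state to a centered state. This remains true if the step is followed by a change of $(\zeta,\lambda)$ that fixes $\theta$ and moves each $y_i$ by at most $\gamma_0\eta/\sqrt n$, measured in the local norm before the step.*

**Lemma 8.** *Suppose an epoch starts from a centered state in which $|\zeta|$ and $1/t$ are at most $M^{O(1)}$. Then it can be run with accurate data at every step, using $\tilde O(n)$ membership queries and $\tilde O(\min\{n^\omega,np^{\omega-1}+\sqrt n\,p^2\})$ operations. The failure probability can be made any fixed negative power of $M$.*

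## 4 Proofs

### 4.1 Proof of Lemma 4

Convolving $g$ with a narrow Gaussian changes $g$ and $\nabla g$ by uniformly small amounts. We may therefore assume that $g$ is smooth, with bounded derivatives of every order at least two.

Put $a=(\log4L)^{-1/2}$. We call an error *negligible*, and write $\simeq$, if it is deterministically at most $CD(L\tau)^Ce^{-a\tau/2}$.

**Step 1: Response kernels.** Define
$$G(z)=e^{-\pi|z|^2},\qquad P(z)=\sum_{k\in\tau\mathbb Z^2}G(z+k),\qquad\Gamma(z-z')=\langle\varphi(z),\varphi(z')\rangle .$$
By Poisson summation, $\Gamma$ is the Fourier series of $P$ truncated to $|j|_\infty\le\tau^2$. Hence $\Gamma(0)\le P(0)\le2$ and $\int_{\mathbb T}(\Gamma-P)=0$. Moreover, $\Gamma-P$ and its gradient are bounded by $Ce^{-\tau^2}$.

We use the same letters for the convolution operators. Thus $\Gamma$ and $P$ act on $L^2(\mathbb T;\mathbb R^D)$, and $G$ acts on $L^2(\mathbb R^2;\mathbb R^D)$. All three are positive semidefinite.

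Let $x(z)=\Theta_g\varphi(z)$ and $X=x(0)$. The optimality condition for $\Theta_g$ gives
$$x(z)=Z\varphi(z)-\int_{\mathbb T}\Gamma(z-z')\nabla g(x(z'))\,dz'.\tag{5}$$
Let $H$ be multiplication by the periodic function $H(z)=\nabla^2g(x(z))$, and let $V=H^{1/2}$. For $Q\in\{\Gamma,P,G\}$ define
$$\mathcal R_Q=Q-QV(1+VQV)^{-1}VQ,\qquad J_Q=1-\mathcal R_QH .$$
Then $J_Q=(1+QH)^{-1}$, $\mathcal R_Q=J_QQ$, and $0\preceq\mathcal R_Q\preceq Q$. So $\mathcal R_Q$ has a continuous matrix-valued kernel of norm at most $2$.

On the torus, composing a kernel with $J_Q$ on the left or with $J_Q^*$ on the right multiplies its supremum by at most $1+2L\tau^2$. The identity $\mathcal R_\Gamma-\mathcal R_P=J_\Gamma(\Gamma-P)J_P^*$ then shows that $\mathcal R_\Gamma-\mathcal R_P$ and $J_\Gamma-J_P$ have negligible kernels.

**Step 2: Exponential decay.** We claim that
$$\|\mathcal R_G(z,z')\|\le CLe^{-a|z-z'|}.\tag{6}$$
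We use the method of Combes and Thomas (1973). For $b\in\mathbb C^2$, let $G^b$ be convolution with $e^{b\cdot z}G(z)$. For real $b$ its Fourier multiplier is
$$\exp\big(|b|^2/(4\pi)-\mathrm i\,b\cdot k-\pi|k|^2\big).$$
Let $|b|\le a$. The real part of the multiplier is nonnegative when $|k|\le\pi/(2a)$. For other $k$, its modulus is at most $2e^{-\pi^3/(4a^2)}\le1/(2L)$. An imaginary part of $b$ only translates the multiplier.

Since $\|V\|^2\le L$, the operator $1+VG^bV$ has real part at least $1/2$ whenever $|\mathrm{Re}\,b|\le a$. Its inverse then has norm at most $2$ and is analytic in $b$. Now consider the identity
$$e^{b\cdot(z-z')}\mathcal R_G(z,z')=\big[G^b-G^bV(1+VG^bV)^{-1}VG^b\big](z,z').$$
It holds for imaginary $b$ by unitary conjugation, and hence for $|\mathrm{Re}\,b|\le a$ by analytic continuation. By Cauchy–Schwarz, the right side has norm at most $CL$. Taking $b=a(z-z')/|z-z'|$ proves (6).

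**Step 3: A commutator identity.** Fix $l\in\{1,2\}$. For a kernel $Q$ on the plane, put $Q^\sharp(z,z')=2\pi(z_l-z_l')Q(z,z')$. Then $G^\sharp=-\partial_lG$. Because $H$ is a multiplication operator,
$$(Q_1HQ_2)^\sharp=Q_1^\sharp HQ_2+Q_1HQ_2^\sharp .$$
Applying this to $\mathcal R_G=G-\mathcal R_GHG$ gives $\mathcal R_G^\sharp(1+HG)=J_GG^\sharp$. That is,
$$J_G(-\partial_lG)J_G^*=\mathcal R_G^\sharp .\tag{7}$$

These kernels decay exponentially and are invariant under simultaneous shifts by $\tau\mathbb Z^2$. For such kernels, the periodization $\sum_{k\in\tau\mathbb Z^2}Q(z,z'+k)$ respects products and adjoints. It sends $G$ to $P$. It therefore sends $\mathcal R_G$ to the solution of $\mathcal R(1+HP)=P$, which is $\mathcal R_P$.

Define $S_l=J_\Gamma(-\partial_l\Gamma)J_\Gamma^*$. By Step 1 and (7), uniformly in $z\in\mathbb R^2$,
$$S_l(0,z)\simeq-2\pi\sum_{k\in\tau\mathbb Z^2}(z_l+k_l)\,\mathcal R_G(0,z+k).$$
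By (6), the terms with $k\ne0$ sum to at most $CLa^{-1}e^{|z|/2}e^{-a\tau/2}$. This is negligible after integration against $G(z)/|z|$. In the same way $\mathcal R_\Gamma(0,0)\simeq\mathcal R_G(0,0)$. Consequently,
$$\begin{aligned}&\mathcal R_\Gamma(0,0)-\sum_{l=1}^2\int_{\mathbb R^2}\frac{z_lG(z)}{2\pi|z|^2}S_l(0,z)H(z)\,dz\\&\qquad\simeq\mathcal R_G(0,0)+\int_{\mathbb R^2}\mathcal R_G(0,z)H(z)G(z)\,dz=I_D .\end{aligned}\tag{8}$$
The last equality is $\mathcal R_G+\mathcal R_GHG=G$, evaluated at $(0,0)$.

**Step 4: Gaussian integration by parts.** Let $\Psi:\mathbb R^D\to\mathbb R^D$ be bounded and $C^1$, with Jacobian satisfying $\|\nabla\Psi\|\le1$. By (5), the derivative of $x(\cdot)$ with respect to $Z$ in a direction $U$ is $J_\Gamma(U\varphi)$. Hence
$$\mathbb E\langle\Psi(X),Z\varphi(0)\rangle=\mathbb E\,\mathrm{tr}\big[\nabla\Psi(X)\,\mathcal R_\Gamma(0,0)\big].\tag{9}$$

We have $\partial_l\varphi=\Omega_l\varphi$, where $\Omega_l$ is the antisymmetric matrix with entry $2\pi j_l/\tau$ in position $(j,-j)$. Differentiating (5) in $z_l$ gives $\partial_lx=J_\Gamma(Z\Omega_l\varphi)$. So the spatial derivative $\partial_l$ of $x$ equals its derivative in $Z$ along $Z\Omega_l$.

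For scalar functions $f_1,f_2$ of $Z$, integration by parts gives
$$\mathbb E[f_1\langle\nabla f_2,Z\Omega_l\rangle]=\mathbb E\langle\nabla f_2,(\nabla f_1)\Omega_l\rangle .$$
The term containing the Hessian of $f_2$ vanishes by antisymmetry. Apply this to matching coordinates of $\Psi(X)$ and $\nabla g(x(z))$, and use $\varphi(z')^\top\Omega_l\varphi(z'')=-\partial_l\Gamma(z'-z'')$. For $\chi(z)=\mathbb E\langle\Psi(X),\nabla g(x(z))\rangle$ we obtain
$$\partial_l\chi(z)=\mathbb E\,\mathrm{tr}\big[\nabla\Psi(X)\,S_l(0,z)H(z)\big].\tag{10}$$

In particular $|\nabla\chi|\le CD(L\tau)^C$. Since $\Gamma-P$ is negligible and has mean zero, $\int_{\mathbb T}\Gamma\chi\simeq\int_{\mathbb T}P\chi=\int_{\mathbb R^2}G\chi$. An integration by parts in polar coordinates gives
$$\chi(0)-\int_{\mathbb R^2}G\chi=-\sum_{l=1}^2\int_{\mathbb R^2}\frac{z_lG(z)}{2\pi|z|^2}\,\partial_l\chi(z)\,dz.\tag{11}$$
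By (5),
$$\mathbb E\langle\Psi(X),X+\nabla g(X)\rangle=\mathbb E\langle\Psi(X),Z\varphi(0)\rangle+\chi(0)-\int_{\mathbb T}\Gamma\chi .$$
Substituting (9)–(11) and then (8), we conclude that
$$\mathbb E\langle\Psi(X),X+\nabla g(X)\rangle\simeq\mathbb E\,\mathrm{div}\,\Psi(X).\tag{12}$$

**Step 5: Stein's method.** Let $\mathcal L=\Delta-\langle x+\nabla g,\nabla\rangle$, with semigroup $\mathsf T_t$. Strong convexity of the potential gives $|\nabla\mathsf T_tf|\le e^{-t}\,\mathrm{Lip}(f)$ and $|\nabla\mathsf T_tf|\le\sup|f|/\sqrt{2t}$ (Bakry et al., 2014, Theorem 4.7.2).

Let $f$ be smooth and 1-Lipschitz, and set $\Psi=\int_0^\infty\nabla\mathsf T_tf\,dt$. Then $|\Psi|\le1$ and
$$\langle\Psi,x+\nabla g\rangle-\mathrm{div}\,\Psi=f-\int f\,d\mu_g .$$
Differentiating gives $(1-\mathcal L)\Psi=\nabla f-(\nabla^2g)\Psi$, and the right side is bounded by $1+L$. Therefore $\Psi=\int_0^\infty e^{-t}\mathsf T_t[\nabla f-(\nabla^2g)\Psi]\,dt$, and $\|\nabla\Psi\|\le3L$. Applying (12) to $\Psi/(3L)$ shows that $\mathbb Ef(X)\simeq\int f\,d\mu_g$. Taking the supremum over $f$ proves the lemma. ∎

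### 4.2 Proof of Theorem 3

Let $L=M^{C_0}$ and $g(x)=\langle c,x\rangle+\frac L2\mathrm{dist}(x,K)^2$. Then $\tau=\lceil\log^2L\rceil$. For $C_0$ large, the error in Lemma 4 is at most $1/(3M)$. It remains to compare the two targets and the two minimizers.

**The targets.** Put $f(x)=|x|^2/2+\langle c,x\rangle$ and fix $u\in\partial K$. For $t\ge0$ we have $\mathrm{dist}((1+t)u,K)\ge t/M$ and $f((1+t)u)\ge f(u)-Mt$. For $t\in[0,1]$ we have $f((1-t)u)\le f(u)+Mt$. Comparing the masses along each ray gives
$$\int_{K^c}(1+|x|)\,d\mu_g\le\frac{\int_0^\infty2(1+t)^De^{Mt-Lt^2/(2M^2)}\,dt}{\int_0^1(1-t)^{D-1}e^{-Mt}\,dt}\le\frac{CM^2}{\sqrt L}.$$
Since $\mu_K$ is $\mu_g$ conditioned on $K$, we get $W_1(\mu_g,\mu_K)\le CM^2/\sqrt L\le1/(3M)$.

**The minimizers.** The matrix $\Theta_g$ minimizes
$$|\Theta-Y|^2+L\int_{\mathbb T}\mathrm{dist}(\Theta\varphi(z),K)^2\,dz .$$
Comparison with $\Theta=0$ shows that $|\Theta_g|\le2|Y|$ and that the integral is at most $|Y|^2/L$. Comparison with $\Theta^*$ shows that $|\Theta_g-Y|\le|\Theta^*-Y|$.

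Let $\delta=\max_z\mathrm{dist}(\Theta_g\varphi(z),K)$. Since $|\varphi|$ and $|\nabla\varphi|$ are at most $C$, the distance is at least $\delta/2$ on a disk of radius $\delta/(C|Y|)\le1/2$. Hence $\delta\le C|Y|L^{-1/4}$.

Because $K+\mathbb B(\delta)\subseteq(1+M\delta)K$, the matrix $\Theta'=\Theta_g/(1+M\delta)$ is feasible. It satisfies $|\Theta'-\Theta_g|\le2M\delta|Y|$. The projection inequality gives
$$|\Theta'-\Theta^*|^2\le|\Theta'-Y|^2-|\Theta^*-Y|^2\le|\Theta'-Y|^2-|\Theta_g-Y|^2\le6|Y|\,|\Theta'-\Theta_g| .$$
Thus $|\Theta_g-\Theta^*|\le CM(1+|Y|^2)L^{-1/8}$. Finally, $\mathbb E|Y|^2\le ND+\tau^2M^2$. For $C_0$ large we get $\mathbb E|(\Theta_g-\Theta^*)\varphi(0)|\le1/(3M)$. The triangle inequality completes the proof. ∎

### 4.3 Proof of Lemma 6

By (B3), $B_i\theta\in\mathcal K_i$ for all $i$. By (B4) and (B2), every $u_i\in\mathcal K_i$ satisfies
$$\langle y_i,u_i-B_i\theta\rangle\le\nu+\langle y_i,\rho_i\rangle\le2\nu.\tag{13}$$
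Let $\theta^*$ be the projection of $\zeta$. Since $\theta$ is feasible, $\langle\zeta-\theta^*,\theta-\theta^*\rangle\le0$. Therefore
$$|\theta^*-\theta|^2\le\langle\zeta-\theta,\theta^*-\theta\rangle=t\sum_i\langle y_i,B_i\theta^*-B_i\theta\rangle\le2n\nu t .$$
Next, maximize (13) over $u_i\in\mathbb B(1/M)$ and sum over $i$. This gives
$$\frac1M\sum_i|y_i|\le2n\nu+\frac{\langle\zeta-\theta,\theta\rangle}t\le2n\nu+\frac{|\zeta|^2}t .\qquad∎$$

### 4.4 Proof of Lemma 7

Write $\Sigma_i=\Sigma_i(y_i)$ and $\alpha_i=\sigma w_i$. Then $|\alpha|\le\eta\le\gamma_0^2$.

**Size of the step.** By (4), $(W+BB^\top)\Delta\lambda=-\sigma v$. Pair this with $\Delta\lambda$, drop the term $|B^\top\Delta\lambda|^2$, and use $\|v_i\|_{\bar\Sigma_i^{-1}}=w_i$. We obtain
$$\sum_i\|\Delta\lambda_i/\bar t\|_{\bar\Sigma_i}^2\le\eta^2.\tag{14}$$
Write $y_i^+-y_i=\Delta\lambda_i/t+\xi_i$. By (B2), the change in $t$ contributes at most $2h\sqrt\nu$ to $\|\xi_i\|_{y_i}$. Including the optional extra change, $\|\xi_i\|_{y_i}\le3\gamma_0\eta/\sqrt n$. So the numbers $\delta_i=\|y_i^+-y_i\|_{y_i}$ satisfy $|\delta|\le2\eta$.

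**Change in the residuals.** Since $B_i\Delta\theta=W_i\Delta\lambda_i+\sigma v_i$, we have $\rho_i^+=\rho_i-\sigma v_i+\mathcal E_i$, where
$$\mathcal E_i=\big[m_i(y_i^+)-m_i(y_i)-\Sigma_i(y_i^+-y_i)\big]+\Sigma_i\xi_i+(\Sigma_i/t-W_i)\Delta\lambda_i .$$
By (B1), accuracy and (14),
$$\Big(\sum_i(\|\mathcal E_i\|_{y_i}^*)^2\Big)^{1/2}\le8\eta^2+3\gamma_0\eta+4\eta^2\le4\gamma_0\eta .$$
Accuracy also gives $|\bar\gamma_i-\gamma_i|\le2\eta$. If $\alpha_i>0$, then $\bar\gamma_i\ge\gamma_0\ge\alpha_i$, and
$$\|\rho_i-\sigma v_i\|_{y_i}^*\le\Big(1-\frac{\alpha_i}{\bar\gamma_i}\Big)\gamma_i+\frac{\alpha_i\eta}{\bar\gamma_i}\le\gamma_i-\frac{\alpha_i}2 .$$
In particular $\|\rho_i^+\|^*_{y_i}\le3\gamma_0$ for every $i$. By (B1), passing to the norm at $y_i^+$ adds at most $6\gamma_0\delta_i$. Hence there are $b_i\ge0$ with
$$\gamma_i^+\le\gamma_i-\alpha_i/2+b_i,\qquad|b|\le16\gamma_0\eta .$$

**Change in the potential.** Let $u_i=e^{\beta\gamma_i}$. Since $\beta\eta=\gamma_0$, we have $w_i/2\le u_i\le2w_i+2e^{\beta\gamma_0}$. Moreover,
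$$\Phi^+-\Phi\le\beta\sum_iu_i\Big(-\frac{\alpha_i}4+2b_i\Big)\le\beta\eta\Big(-\frac{|w|}8+32\gamma_0|u|\Big).$$
If $|w|\ge\sqrt n\,e^{\beta\gamma_0}$, then $|u|\le4|w|$, and so $\Phi^+\le\Phi$. Otherwise $\Phi\le\sqrt n\,|u|\le4ne^{\beta\gamma_0}$, and so $\Phi^+\le2\Phi\le8ne^{\beta\gamma_0}=e^{2\beta\gamma_0}$. In both cases the new state is centered. ∎

### 4.5 Proof of Lemma 8

To *refresh* block $i$ means to recompute $\bar\Sigma_i$ and $\bar\rho_i$ by (B5), with accuracy $\eta/2$. At the start of the epoch we set $\bar t=t$ and refresh every block.

We argue by induction over the steps. Accurate data keep the state centered, by Lemma 7. Then $|y_i|\le M^{O(1)}$ by Lemma 6, so each use of (B5) costs $\tilde O(1)$.

**Implicit representation.** Eliminating the private variables from (4) gives
$$\tilde W_i\Delta\lambda_i=F_i\Delta\theta_0-\sigma v_i,\qquad\Delta\theta_i=-E_i^\top\Delta\lambda_i,\qquad\tilde W_i=W_i+E_iE_i^\top.\tag{15}$$
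Between refreshes of block $i$, the increments of $\lambda_i$ and $\theta_i$ are thus fixed linear functions of $(\Delta\theta_0,\sigma)$. At each step we record only $\theta_0$ and the running sum of $\sigma$. The current values of $\lambda_i$ and $\theta_i$ can be recovered on demand in $\tilde O(p)$ operations.

**Which blocks to refresh.** Let $I$ be an interval of steps, with total increments $\Delta_I\theta$ and $\sigma_I$. Call block $i$ *quiet* on $I$ if it is not refreshed between two steps of $I$. For such a block define
$$\mathsf d_i(I)=\big(\|B_i\Delta_I\theta\|^2_{\bar\Sigma_i^{-1}}+\sigma_I^2w_i^2\big)^{1/2}.$$
Let $\eta'=\gamma_0\eta/(2+2\log_2T)$. After step $k$, consider each interval $I=(k-2^\ell,k]$ such that $2^\ell$ divides $k$. Mark the blocks that are quiet on $I$ and have $\mathsf d_i(I)>\eta'$. Then refresh all marked blocks.

**Accuracy.** Let $\lambda_i^\circ,y_i^\circ,\rho_i^\circ$ be the values at the last refresh of block $i$. The steps since then split into at most $2+2\log_2T$ dyadic intervals. The block is quiet on each of them and was marked by none. By the triangle inequality, $\mathsf d_i\le\gamma_0\eta$ on their union.

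By (4), it follows that $\|(\lambda_i-\lambda_i^\circ)/\bar t\|_{\bar\Sigma_i}\le2\gamma_0\eta$. Within an epoch, $\log t$ moves by at most $2\gamma_0\eta/\sqrt\nu$. By (B2) and then (B1),
$$\|y_i-y_i^\circ\|_{y_i^\circ}\le5\gamma_0\eta,\qquad\|\rho_i-\rho_i^\circ\|^*_{y_i^\circ}\le7\gamma_0\eta .$$
The data had accuracy $\eta/2$ at the refresh, so by (B1) they are still accurate.

**Number of refreshes.** By (4) and (14), a single step has $\sum_i\mathsf d_i^2\le9\eta^2$. For an interval of length $2^\ell$, the triangle inequality gives
$$\sum_{i\text{ quiet on }I}\mathsf d_i(I)^2\le9\eta^24^\ell.\tag{16}$$
So the interval marks $\tilde O(4^\ell)$ blocks. Summing over its dyadic subintervals, the number of refreshes inside it is also $\tilde O(4^\ell)$. In particular, the whole epoch uses $\tilde O(n)$ refreshes.

**Finding the marked blocks.** By (15), $\mathsf d_i(I)=|\mathsf D_i(\Delta_I\theta_0,\sigma_I)|$ for a matrix $\mathsf D_i$ with at most $\nu+1$ rows. This matrix changes only when block $i$ is refreshed.

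Place the blocks at the leaves of a balanced binary tree. Draw independent Gaussian matrices $\Pi_i$ with $\kappa_0=O(\log M)$ rows and entries of variance $1/\kappa_0$. Each node stores the sum of $\Pi_i\mathsf D_i$ over its leaves. Changing one leaf costs $\tilde O(p)$.

To process an interval $I$, first remove temporarily the $\tilde O(4^\ell)$ blocks that are not quiet on it. Applying the matrix at a node to $(\Delta_I\theta_0,\sigma_I)$ then estimates $(\sum\mathsf d_i(I)^2)^{1/2}$ over the leaves of that node. By the chi-square tail bound, the estimate is within a factor $2$, except with probability any prescribed negative power of $M$.

Descend from the root into the nodes whose estimate exceeds $\eta'/2$, and compute $\mathsf d_i(I)$ exactly at the leaves reached. By (16), this visits $\tilde O(4^\ell)$ nodes. The cost over the epoch is $\sum_\ell(T/2^\ell)\,\tilde O(4^\ell p)=\tilde O(np)$.

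When all estimates succeed, the marked set is exactly the one prescribed above. The run with exact marking does not depend on the $\Pi_i$. A union bound along that run therefore controls the failure probability.

It remains to compute $\Delta\theta_0$ at each step. We give two methods, one for each term of the minimum. Say that step $k$ has *level* $\ell$ if $2^\ell$ is the largest power of two dividing $k$.

**First method.** By (4) and (15),
$$(I_p+F^\top\tilde W^{-1}F)\,\Delta\theta_0=\sigma F^\top\tilde W^{-1}v .$$
We maintain the matrix on the left, its inverse, the vector $F^\top\tilde W^{-1}v$ and the scalar $|w|$. Initialization costs $\tilde O(np^{\omega-1})$, and each solve costs $O(p^2)$.

After a step of level $\ell$, the matrix changes by a term of rank $q=\tilde O(4^\ell)$. If $q\le p$, the Woodbury identity updates the inverse in $\tilde O(p^2q^{\omega-2})$ operations. If $q>p$, we update the matrix and invert it in $\tilde O(qp^{\omega-1})$ operations. Since $\omega\le2.5$, the total is
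$$\sum_{2^\ell\le T}\frac T{2^\ell}\,\tilde O\big(p^24^{\ell(\omega-2)}+4^\ell p^{\omega-1}\big)=\tilde O(\sqrt n\,p^2+np^{\omega-1}).$$

**Second method.** Let $\mathcal M$ be the matrix of (4). It has order $\tilde O(n)$, because $p\le n\nu$. Choose $\ell_0$ with $n^{0.3}\le4^{\ell_0}<4n^{0.3}$. At the start, and after each step of level at least $\ell_0$, we store the *snapshot* $S=\mathcal M^{-1}$ and the vector $S(0,v)$.

Between snapshots, $\mathcal M=S^{-1}+UVU^\top$. Here $U$ selects the $q=\tilde O(n^{0.3})$ coordinates of the refreshed blocks, and $V$ is the change in $W$. The Woodbury identity gives
$$\mathcal M^{-1}=S-SU(I_q+VU^\top SU)^{-1}VU^\top S.\tag{17}$$
The vector $v$ has changed only in the same coordinates. So (4) is solved in $\tilde O(nq+q^3)$ operations, which is $\tilde O(n^{1.8})$ over the epoch.

The first snapshot costs $\tilde O(n^\omega)$. A snapshot after a step of level $\ell\ge\ell_0$ is obtained from (17) with $q=\tilde O(4^\ell)$. By (2), it costs $\tilde O(n^{\omega-1/2}2^\ell)$. There are at most $T/2^\ell$ steps of level $\ell$, so the total is $\tilde O(n^\omega)$. ∎

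### 4.6 Proof of Theorem 5

**Initialization.** For each block we first find $y_i^0$ with $\|m_i(y_i^0)\|^*_{y_i^0}\le\gamma_0$. Start from $y=0$ and obtain $\bar m,\bar\Sigma$ from (B5). Stop if $\|\bar m\|_{\bar\Sigma^{-1}}\le\gamma_0/2$. Otherwise update
$$y\leftarrow y-\frac{\gamma_0}8\cdot\frac{\bar\Sigma^{-1}\bar m}{\|\bar m\|_{\bar\Sigma^{-1}}}$$
and repeat. By (B1), each update decreases $\Lambda_i$ by at least $\gamma_0^2/32$.

Jensen's inequality on a ball of radius $1/(2M)$ inside $\mathbb B(1/M)$ gives
$$\Lambda_i(y)-\Lambda_i(0)\ge\frac{|y|}{2M}-\nu\log(2M^2).$$
So the loop stops after $O(\nu\log M)$ updates, and $|y|\le M^C$ throughout.

Let $\zeta'=B^\top y^0$. The state $(\zeta',y^0,1)$ has $\theta=0$ and $\gamma_i\le\gamma_0$. It is therefore centered.

**Path following.** Run epochs that increase $t$, until
$$t\ge\frac{M\sqrt n\,|\zeta-\zeta'|}{\gamma_0\eta}.$$
At the end of the last step, replace $\zeta'$ by $\zeta$. At the same time, add $\zeta-\zeta'$ to a set of coordinates of $\lambda$ whose rows of $B$ form the identity. This fixes $\theta$. Since $\Sigma_i\preceq M^2I$, it is an extra change of the kind allowed by Lemma 7.

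Then run epochs that decrease $t$, until $t\le1/(2n\nu M^2)$. By Lemma 6, the final $\theta$ is within distance $1/M$ of the projection.

Each epoch moves $\log t$ by at least $\gamma_0\eta/\sqrt\nu$, so there are $\tilde O(1)$ epochs. Lemma 8 and a union bound complete the proof. We halt the algorithm if it exceeds the stated budget, which can happen only on the failure event. ∎

### 4.7 Proof of Theorem 1

Put $M_1=2M^2$, and shrink space by the factor $\epsilon/R$. Then $K\subseteq\mathbb B(\epsilon)$, and $K$ and every $K_i$ contain $\mathbb B(1/M_1)$. Also $D\le M_1$ and $|c|\le M_1$. The factor $e^{-|x|^2/2}$ is nearly constant on $K$, so $d_{\rm TV}(\mu,\mu_K)\le\epsilon^2/2\le\epsilon/4$.

Let $\delta=\epsilon/(16M_1^3)$ and $M_2=12/(\epsilon\delta)$. The algorithm has three steps.

1. Draw $Y$ as in Theorem 3, with $M_2$ in place of $M$.
2. Compute $\hat\Theta$ with $|\hat\Theta-\Theta^*|\le1/M_2$.
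3. Output $\hat\Theta\varphi(0)+\delta\xi$, where $\xi$ is an independent standard Gaussian vector. If this point is outside $K$, output the origin instead.

**Cost.** Let $M_3\ge M_2$ be a sufficiently large fixed power of $M$, so that $\mathbb P(|Y|>M_3)\le\epsilon/8$. Split the rows of $\Theta$ into $\Theta_0,\dots,\Theta_n$ in the same way as $x$. Let $B_i\Theta$ be the matrix obtained by stacking $A_i\Theta_0$ and $\Theta_i$, and let
$$\mathcal K_i=\{U:\ |U|\le M_3,\ \ U\varphi(z)\in K_i\text{ for all }z\in\mathbb T\}.$$
Add $d$ further blocks, each restricting one row of $\Theta_0$ to $\mathbb B(M_3)$.

Since $|\Theta^*|\le|Y|$, the norm constraints do not change the projection when $|Y|\le M_3$. Since $|\varphi|\le2$, each $\mathcal K_i$ contains $\mathbb B(1/(2M_1))$. So Theorem 5 applies with parameter $M_3$, at most $2n$ blocks, $p=dN$ and $\nu=sN$. Here $N=O(\log^8M)$.

It remains to implement the membership oracle of $\mathcal K_i$. Each coordinate of $U\varphi(z)$ is a polynomial of degree at most $2\tau^2$ in the four variables $\cos(2\pi z_l/\tau)$ and $\sin(2\pi z_l/\tau)$, $l=1,2$. Substitute these polynomials into the negation of the formula for $K_i$, and add the two circle equations.

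The result is a formula in four variables, of length $O(s)$ and degree at most $2s\tau^2$. It is satisfiable exactly when $U\varphi(z)\notin K_i$ for some $z$. By Section 2.2, this is decided in $\mathrm{poly}(s,\log M)$ operations. The bound (3) follows.

**Accuracy.** Step 2 fails with probability at most $\epsilon/4$. For the analysis, replace $\hat\Theta$ by $\Theta^*$ on that event. By Theorem 3, the law of $\hat\Theta\varphi(0)$ is then within $3/M_2$ of $\mu_K$ in $W_1$. After adding $\delta\xi$ to both, their total variation distance is at most $3/(M_2\delta)=\epsilon/4$.

Finally we compare $\mu_K*\mathcal N(0,\delta^2I)$ with $\mu_K$. Identify $\mu_K$ with its density. The divergence theorem for the field $x\mu_K(x)$ gives
$$\frac1{M_1}\int_{\partial K}\mu_K\le\int_K(D-|x|^2-\langle c,x\rangle)\,\mu_K\le2M_1 .$$
So the distributional gradient of $\mu_K$ has total mass at most $2M_1^2+1+M_1\le4M_1^2$. A shift by a vector $u$ therefore moves $\mu_K$ by at most $2M_1^2|u|$ in total variation. Convolution moves it by at most $2M_1^2\delta\sqrt D\le\epsilon/8$.

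The four errors sum to less than $\epsilon$. Sending points outside $K$ to the origin fixes $\mu$, so it cannot increase the distance. Undoing the scaling completes the proof. ∎

### 4.8 Proof of Corollary 2

Rescale so that $m=1$ and $|a_i|\le M$. Subtract constants so that $\psi_i(0)=0$. Integration by parts gives $\mathbb E_\mu|x|^2\le d+M^2\,\mathbb E_\mu|x|$. By Markov's inequality, restricting $\mu$ to a box $[-R_1,R_1]^d$ with $R_1=M^C$ changes it by at most $\epsilon/4$.

Next we replace each logistic loss by a convex piecewise polynomial. Its second derivative is analytic and bounded on the strip $|\mathrm{Im}\,u|\le2$, and is at most $e^{-|u|}$ on the real line. On each unit interval within $|u|\le\lceil\log(1/\delta)\rceil$, approximate it to error $\delta$ by a Taylor polynomial of degree $O(\log(1/\delta))$, and add $\delta$. Use zero elsewhere.

The result is nonnegative. Integrating twice gives a convex piecewise polynomial within $\delta u^2$ of the loss. For $\delta$ a small enough fixed power of $1/M$, this changes the restricted target by at most $\epsilon/4$.

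Now introduce one private variable $t$ for each loss and for each prior term $x_j^2/2$. Impose the constraints
$$\psi_i(\langle a_i,x\rangle)\le1+t_i\le R_2,\qquad x_j^2/2\le1+t_{n+j}\le R_2,\qquad|x_j|\le R_1,$$
and take the density proportional to $\exp(-\sum_kt_k)$. For $R_2$ a sufficiently large fixed power of $M$, its $x$-marginal is within $\epsilon/4$ of the modified target.

With $A_i=a_i^\top/M$ for the losses, this is an instance of (1). It has $n+d$ blocks, shared dimension $d$, description size $\mathrm{poly}(s,\log M)$, and $R,1/r\le M^C$. Apply Theorem 1 with accuracy $\epsilon/4$. ∎

## 5 Discussion

We have shown that, for $n=O(d)$, sampling from a polytope or a regression posterior can be done in the best known time for the corresponding optimization problem. This does not contradict the oracle lower bounds. The membership test in Section 4.7 uses the formula for $K_i$ to check a whole surface of points at once, which a pointwise oracle does not allow.

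The result has two limitations. The hidden power of $\log M$ is very large, so the algorithm is not a practical replacement for MALA. Also, the bounds count exact real operations, and we have not analyzed the bit complexity.

Two questions remain open. First, tall linear programs can be solved in $\tilde O(nd+d^{2.5})$ time (van den Brand et al., 2021), and our bound $\tilde O(nd^{\omega-1})$ does not match this. Second, we open up the interior point method instead of calling a linear programming solver. We do not know whether polytope sampling reduces to polylogarithmically many linear programs of nearly the same size.
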